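\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rwc}[1]{R^{\mathrm{wc}}_{T,#1}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\eps}{\varepsilon}

\title{Fooling Adaptive Windows and Change Detectors in\\
Non-Stationary Bandits: The $T^{3/5}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for piecewise-stationary bandits apply a confidence-based
rule to a record from which old observations are removed by a window, a
discount factor, or a change detector. Some also add uniform exploration.
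We determine, up to logarithmic factors, the best worst-case regret in this
family. Forgetting and the timing of exploration may depend on the entire
history in any way, provided that older data are forgotten first and
forgotten data are not restored. With $K\geq5$ arms, $S$ breakpoints, and
horizon $T$, the optimal dynamic regret of such policies is
\[
 \widetilde\Theta\!\left((KS)^{2/5}T^{3/5}\right).
\]
Thus no window rule or detector in the family attains the minimax rate
$\sqrt{KST}$, even with one breakpoint. On the other hand, the $T^{2/3}$
barrier of sliding-window UCB can be broken by combining forced exploration,
a detector, and restarts made without any evidence of a change. The optimal
exponent returns to $2/3$ if forced exploration is removed, or if data are
discarded only at alarms with a controlled false-alarm probability. In the
latter case, the customary exploration rate of order $T^{-1/2}$ costs
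$\widetilde\Omega(T^{3/4})$. Finally, if a window may take back observations
that it has dropped, the ordinary UCB index attains
$\widetilde O(\sqrt{KST})$ without forced exploration.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses among $K$ arms
and sees the outcome of its own choice only. When the reward distributions
do not move, confidence-based policies such as UCB come within a logarithmic
factor of the optimal worst-case regret $\sqrt{KT}$. When the distributions
may change at $S$ breakpoints, the optimal regret against the best arm of
each round is $\widetilde\Theta(\sqrt{KST})$
\citep{auer2002,zhou2020}.

The usual way to handle changes is to keep a stationary policy and control
the data it uses. Passive methods use a sliding window or a discount factor.
Active methods run a change detector, feed it with uniform exploration, and
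restart when it raises an alarm. \citet{mendelson2025} showed that
sliding-window UCB incurs regret $\Omega(T^{2/3})$ with at most one
breakpoint, for every fixed window length. Their argument exploits
\emph{belief inertia}, the slowness with which accumulated observations give
way to new ones. It leaves a basic design question open. Can the loss be
repaired by choosing the window online, or by a sufficiently good detector?

We show that only part of it can be repaired. We consider \emph{forgetting
policies}, which weight their past observations in any history-dependent way
such that older observations never weigh more than newer ones and no weight
ever increases. They may explore uniformly whenever they wish. In the
remaining rounds they obey two weak conditions that hold for UCB, kl-UCB, and
Gaussian Thompson sampling. Our main result is
\begin{equation}\label{eq:intro}
 \inf_{\pi\ \text{forgetting}}\Rwc{S}(\pi)
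 =\widetilde\Theta\!\left((KS)^{2/5}T^{3/5}\right).
\end{equation}

The exponent comes from a conflict between three gap sizes. Suppose that a
policy loses only $\eps$ per round. Arms with gap slightly above $\eps$ force
it to remember about $K/\eps^2$ rounds. Arms with constant gap limit its
uniform exploration rate to about $\eps$. An arm with the intermediate gap
$\sqrt\eps$ is then sampled too rarely by both mechanisms. It can become the
best arm and remain unnoticed for about $K/\eps^2$ rounds, at a cost of
$K/\eps^{3/2}$. Solving $\eps T=SK/\eps^{3/2}$ gives \eqref{eq:intro}.

The paper makes three contributions, summarized in Table~\ref{tab:rates}.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We prove both directions of \eqref{eq:intro}. The lower bound places
no computational or statistical restriction on the rule that decides when to
forget. The upper bound needs no assumption on gaps, change sizes, or segment
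lengths.
\item We show that adaptive forgetting without forced exploration has optimal
exponent $2/3$, and that the same is true of change detection with
false-alarm control. Neither improves on blind periodic restarts by more
than logarithmic factors.
\item We show that irreversibility is essential. Once that one condition is
removed, UCB on a variable window is minimax optimal up to logarithmic
factors.
\end{enumerate}
Logarithmic factors and numerical constants are not optimized. The lower
bounds assume $K\geq5$, and the upper bounds are tuned using $S$ and $T$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Policies & Optimal regret\\
\hline
Arbitrary forgetting, no forced exploration & $K^{1/3}T^{2/3}$\\
Forced exploration, forgetting only at controlled alarms & $K^{1/3}T^{2/3}$\\
Arbitrary forgetting and forced exploration & $K^{2/5}T^{3/5}$\\
Reversible windows, no forced exploration & $K^{1/2}T^{1/2}$\\
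\hline
\end{tabular}
\caption{Worst-case regret with at most one breakpoint, up to logarithmic
factors.}
\label{tab:rates}
\end{table}

\section{Related work}

The closest work is that of \citet{mendelson2025}, whose bound for a fixed
sliding window is $\frac1{20}\min\{T,(K\ln T)^{1/3}T^{2/3}\}$. We borrow two
of their ideas: deterministic arms with a small gap make forgetting
expensive, and a counting argument turns a condition on each window into
total regret. Our counting lemma allows the window to vary with the data and
is a form of the one-sided Hardy--Littlewood maximal inequality. For their
particular algorithm, their constant and logarithmic factor are better than
ours.

Sliding-window and discounted UCB were analyzed by \citet{garivier2011}.
That paper also contains the change-of-measure argument that improves an arm
during a period in which it is rarely sampled, which we use in
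Lemma~\ref{lem:plant}. Periodic restarts appear in \citet{besbes2014}, online
selection of the window in \citet{cheung2022}, and data-driven shrinking of
the window in \citet{komiyama2024}.

Detector-based policies include CUSUM-UCB \citep{liu2018}, M-UCB
\citep{cao2019}, GLR-klUCB \citep{besson2022}, and the procedures of
\citet{zhou2020}, \citet{li2024}, and \citet{huang2025}. Their guarantees of
order $\sqrt T$ involve conditions on change sizes and segment lengths.
Appendix~\ref{app:comparison} explains how they fit with our lower bounds.

Nearly minimax policies use other mechanisms. EXP3.S uses importance
weighting \citep{auer2002}, and \citet{zhang2026} builds on it to handle an
unknown number of switches. The policies of \citet{auer2019},
\citet{wei2021}, \citet{suk2022}, and \citet{abbasi2023} revisit discarded
arms on many time scales. Our detector is an interval comparison test of the
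type used by \citet{auer2019}. Our reversible window adapts the nested
replays of \citet{wei2021}. Its regret rate is not new, and we include it to
identify the condition responsible for the lower bound.

\section{Model and notation}\label{sec:model}

The rewards $X_i(t)\in[0,1]$ are independent across arms and rounds, with
means $\mu_{i,t}$. Their distributions are fixed before play begins. The
class $\mathcal E_{T,S}$ consists of the instances in which these
distributions change in at most $S$ rounds. For a policy $\pi$ that selects
$A_t$ in round $t$, write
\[
 g_t:=\max_i\mu_{i,t}-\mu_{A_t,t},
 \qquad
 \Rwc{S}(\pi):=\sup_{\nu\in\mathcal E_{T,S}}\E_\nu\sum_{t=1}^Tg_t.
\]
Throughout,
\begin{equation}\label{eq:standing}
 K\geq5,\qquad S\geq1,\qquad T\geq64KS,\qquad L:=2\ln T,\qquad\Lambda\geq L.
\end{equation}
In particular $\Lambda>11$. The letters $c$ and $C$ denote positive absolute
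constants that may change from line to line. Every policy has
$\Rwc{S}(\pi)\geq4/5$, since some arm is selected in round $1$ with
probability at most $1/5$.

\paragraph{Forced and free rounds.}
The policies we study declare each round \emph{forced} or \emph{free}. A
forced round either selects a uniformly random arm or belongs to a
\emph{sweep}. A sweep selects $1,2,\ldots,K$ in consecutive rounds and may be
abandoned at any point. Free rounds are always \emph{recorded}. A forced
round may be declared unrecorded before its reward is seen.

\paragraph{Weighted statistics.}
At the start of round $t$, the policy assigns a weight $w_{t,s}\in[0,1]$ to
each round $s<t$. With sums over the recorded rounds $s<t$ in which $A_s=i$,
put
\[
 N_{i,t}:=\sum_s w_{t,s},\qquad
 \hmu_{i,t}:=\frac1{N_{i,t}}\sum_s w_{t,s}X_i(s),\qquad
 r_{i,t}:=\sqrt{\Lambda/N_{i,t}}.
\]
We omit $t$ when it is clear. Arm $i$ is \emph{refuted} if there is an arm
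$k$ with $N_i,N_k>0$ and $\hmu_i+r_i<\hmu_k-r_k$. A round is
\emph{exceptional} if it is forced or selects a refuted arm.

The weights and declarations may depend on the whole history, including
forgotten and unrecorded rounds, and on internal randomness. Selection
probabilities are understood conditionally on the history and these choices.

\begin{lemma}[Concentration]\label{lem:concentration}
On every instance, the following event $G$ has probability at least $1-2/T$:
for every arm $i$ and every block of $n$ consecutive recorded selections of
$i$, the sum of $X_i(s)-\mu_{i,s}$ over the block has absolute value at most
$\sqrt{Ln}$. On $G$, whenever $w_{t,s}$ is nondecreasing in $s$,
\begin{equation}\label{eq:weighted}
 \Bigl|\sum_s w_{t,s}\bigl(X_i(s)-\mu_{i,s}\bigr)\Bigr|\leq\sqrt{LN_{i,t}},
\end{equation}
where the sum is over the recorded selections of $i$ before $t$.
\end{lemma}

\begin{proof}
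The centered rewards at successive recorded selections of $i$, padded with
zeros, are martingale differences with conditional range of length one. The
Azuma--Hoeffding inequality and a union bound give
$\Prob(G^c)\leq KT(T+1)e^{-2L}\leq2/T$. For $y\in(0,1)$, the set
$\{s<t:w_{t,s}>y\}$ is a suffix of the history. Let $n(y)$ count the recorded
selections of $i$ in it. Then $\int_0^1n(y)\,dy=N_{i,t}$, and the left side
of \eqref{eq:weighted} is at most $\int_0^1\sqrt{Ln(y)}\,dy$. Jensen's
inequality finishes the proof.
\end{proof}

\section{Organization}

Section~\ref{sec:detectors} introduces the basic construction and applies it
to detectors that control false alarms. Section~\ref{sec:forgetting} treats
general forgetting policies and proves \eqref{eq:intro}. The appendices
discuss published upper bounds and analyze the reversible window.

\section{Classical detectors: one breakpoint}\label{sec:detectors}

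\subsection{The arms and a hidden change}

Let $m:=\lfloor(K-2)/3\rfloor\geq K/7$. In increasing order of their labels,
we divide the arms into
\begin{itemize}[itemsep=1pt]
\item $K-2m-2\geq K/5$ \emph{far} arms, which always pay $0$;
\item $m$ \emph{near} arms, specified later;
\item $m$ \emph{medium} arms, which are Bernoulli$(1/2-\delta)$ unless stated
otherwise;
\item the \emph{decoy}, arm $K-1$, specified later;
\item the \emph{incumbent}, arm $K$, which always pays $1/2$.
\end{itemize}
At least a fifth of any sweep is spent on far arms, and a uniformly random
arm is far with probability at least $1/5$. Selecting a far arm costs at
least $1/2$. Hence, on an instance where the regret is at most $R$,
\begin{equation}\label{eq:forced}
 \E[\text{number of forced rounds}]\leq10R.
\end{equation}

The gap $\delta$ is determined by a positive integer $D$ and a number
$\beta>0$, which will bound the expected fraction of exceptional rounds. Set
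\begin{equation}\label{eq:delta}
 \delta:=\min\left\{\frac14,\;2^{-8}\sqrt{\frac m{\beta D}}\right\},
 \qquad q:=\frac m{64\delta^2}.
\end{equation}
Then
\begin{equation}\label{eq:delta-facts}
 \beta D\leq2^{-10}q,\qquad
 \delta D\geq2^{-8}\min\bigl\{D,\sqrt{mD/\beta}\bigr\},\qquad
 \delta^2D\geq\tfrac1{16}\ \text{ if }\beta\leq2^{-12}.
\end{equation}
A \emph{cell} is an interval of $D$ rounds. It is \emph{thin} if medium arms
are selected at most $q$ times in it, in total.

\begin{lemma}[Hiding a change]\label{lem:plant}
Assume $\beta\leq2^{-12}$ and fix a finite family of cells. Consider a
possibly random instance in which, throughout these cells, the medium arms
are Bernoulli$(1/2-\delta)$ and no mean exceeds $1/2$. Let $\rho$ be the
expected fraction of the cells that are thin.

Choose a cell and a medium arm uniformly at random. Make that arm
Bernoulli$(1/2+\delta)$ on the cell, and change nothing else up to the end of
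the cell. Then the expected regret within the chosen cell is at least
$\rho^2\delta D/16$.
\end{lemma}

\begin{proof}
Put $k:=1/(32\delta^2)=2q/m$, so that $k\leq D/2$. For a cell $I$ and a
medium arm $j$, let $E_{I,j}$ be the event that $j$ is selected at most $k$
times in $I$. Write $\Prob_0$ and $\Prob_{I,j}$ for the original and modified
laws. In a thin cell, $E_{I,j}$ holds for at least half the medium arms.
Thus the average of $\Prob_0(E_{I,j})$ over $(I,j)$ is at least $\rho/2$.

Generate the rewards of $j$ in $I$ by reading successive entries of an
independent list. The event $E_{I,j}$ is determined by the first
$\lfloor k\rfloor$ entries and by variables whose law is the same in both
instances. The chi-squared divergence for one entry is
$4\delta^2/(1/4-\delta^2)\leq64\delta^2/3$. By Cauchy--Schwarz,
\[
 \Prob_0(E_{I,j})^2\leq(1+64\delta^2/3)^k\,\Prob_{I,j}(E_{I,j})
 \leq2\,\Prob_{I,j}(E_{I,j}).
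\]
In the modified instance, the regret in $I$ is at least $\delta D/2$ on
$E_{I,j}$. Average over $(I,j)$ and apply Jensen's inequality.
\end{proof}

\subsection{Detectors that control false alarms}

The first theorem constrains a policy only until its first alarm. It
therefore covers restarts of all arms, restarts of a single arm, and any
other response to an alarm.

\begin{theorem}[The price of false-alarm control]\label{thm:alarm}
Suppose that, until its first alarm, $\pi$ keeps every weight equal to one
and selects a refuted arm with probability at most $1/T$ in each free round.
Suppose also that on every stationary instance it raises an alarm with
probability at most $1/2$. Then
\[
 \Rwc1(\pi)\geq\frac c\Lambda K^{1/3}T^{2/3}.
\]
If moreover the expected number of forced rounds before the first alarm is at
most $\alpha T$ on every stationary instance, where $\alpha\geq1/T$, then
\begin{equation}\label{eq:alpha}
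 \Rwc1(\pi)\geq\frac c\Lambda\min\bigl\{T,\sqrt{KT/\alpha}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis on $\alpha$ always holds with $\alpha=1$, so we treat the two
claims together. Put
\[
 R:=\Rwc1(\pi),\quad\eps:=2R/T\geq1/T,\quad
 \beta:=\min\{11\eps,2\alpha\},\quad D:=\lfloor T/(2^{15}\Lambda)\rfloor.
\]
If $D=0$, both claims follow from $R\geq4/5$. Otherwise define $\delta$ and
$q$ by \eqref{eq:delta}. It suffices to prove $R\geq c\delta D$. Indeed,
\eqref{eq:delta-facts} then gives
$R\geq c\min\{T/\Lambda,\sqrt{KT/(\Lambda\beta)}\}$, and the two claims
follow from $\beta\leq22R/T$ and $\beta\leq2\alpha$.

We may assume $\eps<2^{-16}\delta$, since otherwise $R\geq c\delta T$. In
particular $\beta\leq2^{-12}$. Use the stationary instance in which the near
arms and the decoy pay $0$. By \eqref{eq:forced}, the expected number of
exceptional rounds before the first alarm is at most $\beta T$. Markov's
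inequality shows that, with probability at least $1/4$, there is no alarm,
$G$ holds, at most $16\beta T$ rounds are exceptional, and
$\sum_tg_t\leq16\eps T$. Work on this event.

All but $16\eps T/\delta+16\beta T\leq T/8$ rounds are recorded selections of
the incumbent. For $t>T/2$ we therefore have $N_{K,t}\geq T/4$, and
$r_{K,t}\leq\delta/2$ because $\delta^2T\geq2^{11}\Lambda$. A medium arm $j$
with $N_j>0$ has $\hmu_j\leq1/2-\delta+r_j$, so it is refuted in such a round
once $N_j>16\Lambda/\delta^2$. The number of medium selections after $T/2$ is
consequently at most
\[
 16\beta T+17m\Lambda/\delta^2
 \leq\left(\frac1{64}+\frac{1088}{2^{15}}\right)\frac{qT}D
 \leq\frac{qT}{16D}.
\]
Fix $\lfloor T/(2D)\rfloor\geq T/(4D)$ disjoint cells after $T/2$. On the
event above, at least three quarters of them are thin. Hence $\rho\geq1/8$ in
Lemma~\ref{lem:plant}. Leaving the raised arm at its new mean until round $T$
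uses one breakpoint, and the lemma gives $R\geq2^{-10}\delta D$.
\end{proof}

\section{Forgetting policies}\label{sec:forgetting}

\subsection{Policies and scope}

We now let the policy forget at any time and for any reason. Call arm $k$
\emph{challenged} if some arm $i<k$ has $N_i=0$, or has
\[
 0<N_i\leq N_k/\Lambda,\qquad\hmu_i\in[1/4,3/4],\qquad
 \hmu_i\geq\hmu_k-\frac1{\sqrt{\Lambda N_i}}.
\]
In words, a much less sampled arm is within a small fraction of a standard
error of $k$. The restriction to $i<k$ permits initialization in the order
$1,\ldots,K$.

A \emph{$\Lambda$-forgetting policy} is a policy as in
Section~\ref{sec:model} with the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Older data go first:} $w_{t,s}$ is nondecreasing in $s$.
\item \emph{Forgetting is irreversible:} $w_{t,s}$ is nonincreasing in $t$.
\item In a free round, the probability of selecting a refuted arm is at most
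$1/T$.
\item In a free round, each challenged arm is selected with probability at
most $3/4$.
\end{enumerate}
Conditions (F1) and (F2) hold for sliding windows, discounting, global
restarts triggered by any rule, adaptively shrinking windows, and all
combinations of these. They exclude forgetting different arms at different
rates. The next lemma verifies (F3) and (F4) for the standard selection
rules.

\begin{lemma}[Standard rules]\label{lem:rules}
Suppose that free rounds maximize an index $U_i$, with $U_i=\infty$ when
$N_i=0$ and ties broken uniformly or by smallest label. Conditions (F3) and
(F4) hold in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $U_i=\hmu_i+b_i$, where $0\leq b_i\leq\sqrt{L'/N_i}$ always and
$b_i\geq1/(8\sqrt{N_i})$ when $\hmu_i\in[1/4,3/4]$. Here $L'\geq1$ and
$\Lambda\geq257L'$.
\item The $U_i$ are independent $\mathcal N(\hmu_i,1/N_i)$ variables and
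$\Lambda\geq6\ln T$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $i<k$ has $N_i=0$, then $k$ is selected with probability at most
$1/2$. In case (i), a refuted arm never has the largest index. If $i$
challenges $k$ and $N_i>0$, then
\[
 U_i-U_k\geq N_i^{-1/2}\left(\tfrac18-(1+\sqrt{L'})/\sqrt\Lambda\right)>0.
\]
In case (ii), selecting a refuted arm requires $|U_i-\hmu_i|>r_i$ for some
$i$, which has probability at most $2Ke^{-\Lambda/2}\leq1/T$. If $i$
challenges $k$ and $N_i>0$, then $U_i-U_k$ has mean at least
$-(\Lambda N_i)^{-1/2}$ and variance at least $1/N_i$. It is therefore
positive with probability at least $1/4$.
\end{proof}

Case (i), with $\Lambda=O(\ln T)$, includes the usual UCB bonuses. It also
includes kl-UCB with integer counts and exploration function between $1$ and
$O(\ln T)$, because
$2(u-v)^2\leq\mathrm{kl}(u,v)\leq(u-v)^2/(v(1-v))$. In particular,
sliding-window UCB, discounted UCB, M-UCB, and GLR-klUCB with global restarts
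are forgetting policies under the stated tie-breaking.

\subsection{Main result}

\begin{theorem}[The optimal regret of forgetting]\label{thm:main}
Assume \eqref{eq:standing}. Every $\Lambda$-forgetting policy $\pi$ satisfies
\begin{equation}\label{eq:main}
 \boxed{\;\Rwc S(\pi)\geq c\,\Lambda^{-3/2}(KS)^{2/5}T^{3/5}.\;}
\end{equation}
If $\pi$ has no forced rounds, then
\begin{equation}\label{eq:noforce}
 \Rwc1(\pi)\geq c\,\Lambda^{-3/2}K^{1/3}T^{2/3}.
\end{equation}
Conversely, for $\Lambda\geq257L$ there is a deterministic
$\Lambda$-forgetting policy with
\begin{equation}\label{eq:upper}
 \Rwc S(\pi)\leq32\sqrt L\,(KS)^{2/5}T^{3/5}.
\end{equation}
\end{theorem}

\subsection{Proof intuition and proof map}

\paragraph{Proof intuition.}
A policy can escape Theorem~\ref{thm:alarm} by discarding its evidence
against the medium arms. By (F1), it then discards evidence against the near
arms too, and by (F2) that evidence must be collected again. The near arms
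thus limit how often forgetting can be used to explore.

Repeating the construction creates a further difficulty. Good rewards from an
earlier change may keep a medium arm unrefuted, which allows extra sampling.
We remove these rewards from the record by means of belief inertia. The decoy
pays $1$ for a long period and then returns to $0$. Its high empirical mean
refutes the incumbent until the policy forgets that period, and by (F1) the
earlier change is forgotten with it.

\paragraph{Proof map.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Lemma~\ref{lem:counting} shows that small total regret implies small
weighted regret in most rounds, however the weights are chosen.
\item Lemma~\ref{lem:settled} deduces that the policy typically has a long
memory that gives little weight to earlier changes.
\item Lemmas~\ref{lem:probes} and~\ref{lem:thin} show that many cells are
then thin. Lemma~\ref{lem:plant} turns this into \eqref{eq:main} and
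\eqref{eq:noforce}.
\item Proposition~\ref{prop:clock} gives the matching policy.
\end{enumerate}

\subsection{Constants and the instance}

Fix a $\Lambda$-forgetting policy. Put $R:=\Rwc S(\pi)$ and
$\eps:=2R/T\geq1/T$. To prove \eqref{eq:main}, take $\beta:=11\eps$. To prove
\eqref{eq:noforce}, take $S:=1$ and $\beta:=1/T$. In both cases,
\eqref{eq:forced} and (F3) bound the expected number of exceptional rounds by
$\beta T$ on every instance below.

Both lower bounds are immediate if $\eps\geq2^{-27}\Lambda^{-3/2}$, so assume
the opposite. Define
\begin{gather*}
 \eta:=2^{15}\eps,\qquad\Delta:=4\Lambda\eta,\qquad\ell:=m/\Delta^2,\qquad
 B:=\lceil S/4\rceil,\\
 D:=\left\lfloor\min\left\{\frac\ell{2^{20}\Lambda},\frac T{64B}\right\}
 \right\rfloor,\qquad
 H:=4D\left\lfloor\frac T{8BD}\right\rfloor.
\end{gather*}
Since $\ell/(2^{20}\Lambda)=m/(2^{54}\Lambda^3\eps^2)\geq1$, we have
$D\geq1$. Define $\delta$ and $q$ by \eqref{eq:delta}. Then
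\begin{equation}\label{eq:constants}
 \eta,\beta\leq2^{-12},\qquad32D\leq H,\qquad\frac T4\leq BH\leq\frac T2,
 \qquad\Delta\leq\delta,\qquad\sqrt{2\Lambda/\ell}\leq\frac\delta2.
\end{equation}
The fourth statement follows from $\Delta\leq2^{-10}$ and
$\Delta^2=m/\ell\leq m/(2^{20}D)$. The last follows from
$\delta^2\ell\geq2^{20}\Lambda\delta^2D\geq2^{16}\Lambda$.

The horizon begins with $B$ \emph{quiet} phases separated by $B-1$
\emph{flush} phases, all of length $H$. Near arms always pay $1/2-\Delta$.
The decoy pays $0$ in quiet phases and $1$ in flush phases. Divide each quiet
phase into $H/D$ cells.

Independently, each quiet phase is \emph{null} with probability $1/2$.
Otherwise, choose one of its cells and one medium arm uniformly, and make
that arm Bernoulli$(1/2+\delta)$ on the cell. We call this cell
\emph{planted}. In the last quiet phase the raised arm is never lowered, and
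nothing changes after that phase. Every realization has at most
$4(B-1)+1\leq S$ breakpoints. From now on, expectations include this random
choice of the instance, so that $\E\sum_tg_t\leq R$.

\subsection{A counting lemma for variable windows}

\paragraph{Proof intuition.}
A window of any length with a high average cost contains a proportional share
of the total cost. Choosing disjoint windows from right to left shows that
few rounds can end such a window.

\begin{lemma}[Variable-window counting]\label{lem:counting}
Let $z_1,\ldots,z_n\geq0$ and $a>0$. For all but at most $a^{-1}\sum_sz_s$
indices $t\in\{1,\ldots,n\}$, every sequence
$0\leq w_1\leq\cdots\leq w_{t-1}$ satisfies
\begin{equation}\label{eq:calm}
 \sum_{s<t}w_sz_s\leq a\sum_{s<t}w_s.
\end{equation}
\end{lemma}

\begin{proof}
Such a sequence is a nonnegative combination of indicators of suffixes. If
\eqref{eq:calm} fails for some sequence, there is therefore a $u<t$ with
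$\sum_{s=u}^{t-1}z_s>a(t-u)$. Take the largest failing index $t$ and a
corresponding $u$. Charge the $t-u$ indices in $(u,t]$ to
$z_u,\ldots,z_{t-1}$, and repeat with the largest failing index not exceeding
$u$. All failing indices are covered, and the charged ranges are disjoint.
\end{proof}

Apply the lemma with $a=\eta$ and
$z_s:=g_s+\ind\{s\text{ is exceptional}\}$. Call $t$ \emph{calm} if
\eqref{eq:calm} holds for all monotone weights. Call $t$ \emph{settled} if it
lies in the second half of a null phase, is calm and free, and has
conditional probability greater than $3/4$ of selecting the incumbent.

Let $Y$ count the unsettled rounds in the second halves of null phases. We
have $\E\sum_sz_s\leq12\eps T$. A free round of a null phase in which the
incumbent has probability at most $3/4$ has conditional expected regret at
least $\Delta/4$. Together with \eqref{eq:forced}, these facts give
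\begin{equation}\label{eq:unsettled}
 \E Y\leq\frac{12\eps T}\eta+10\eps T+\frac{4\eps T}\Delta
 \leq\frac{14\eps T}\eta\leq2^{-11}T.
\end{equation}

\subsection{The small-gap obstruction and the flush}

\paragraph{Proof intuition.}
In a calm round the near arms hold a small share of the weight. They
challenge the incumbent unless the total weight is large. The decoy then
refutes the incumbent unless the flush phases have been almost entirely
forgotten.

\begin{lemma}[Memory in a settled round]\label{lem:settled}
In every settled round $t$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $N_{K,t}\geq\ell$;
\item the current phase carries at least half of the total weight
$\sum_{s<t}w_{t,s}$;
\item the earlier planted cells have total weight at most
$2\Lambda+16\eta D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$, $V$, and $P$ be the weights of all past rounds, of the flush rounds,
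and of the planted cells. Every flush phase before $t$ is immediately
followed by at least $H/2$ quiet rounds before $t$. Every earlier quiet phase
is immediately followed by a complete flush phase. Hence (F1) gives
\begin{equation}\label{eq:phases}
 V\leq2(W-V),\qquad P\leq\frac DHV\leq\frac V{32},\qquad
 \text{weight of the current phase}\geq W-2V.
\end{equation}
Calmness gives $\sum_sw_{t,s}z_s\leq\eta W$.

\emph{The near arms.}
A quiet round outside the planted cells is either a recorded selection of the
incumbent or has $z_s\geq\Delta$. Therefore
\[
 N_K\geq W-V-P-\frac{\eta W}\Delta
 \geq W\left(\frac13-\frac1{48}-\frac1{4\Lambda}\right)\geq\frac W4.
\]
Every selection of a near arm has $z_s\geq\Delta$, so some near arm $i$ has
\[
 N_i\leq\frac{\eta W}{m\Delta}=\frac W{4\Lambda m}\leq\frac{N_K}{\Lambda m}.
\]
By (F4), the incumbent is not challenged. Thus $N_i>0$ and
$\Delta>(\Lambda N_i)^{-1/2}$. It follows that
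$N_K\geq\Lambda mN_i>m/\Delta^2$, which is (a).

\emph{The decoy.}
Let $N^+$ and $N^-$ be the weights of the decoy's recorded rewards equal to
$1$ and $0$. A flush round that is not a recorded selection of the decoy has
$z_s\geq1/2$. So does a quiet round that selects the decoy. Hence
\[
 N^+\geq V-2\eta W,\qquad N^-\leq2\eta W.
\]
By (F3), the incumbent is not refuted. By (a) and \eqref{eq:constants},
$r_K\leq1/8$. If $N^++N^->64\Lambda$, the decoy's radius is below $1/8$, so
its empirical mean is at most $3/4$ and $N^+\leq3N^-$. In either case,
\[
 V\leq64\Lambda+8\eta W.
\]
Since $W\geq\ell\geq2^{20}\Lambda$, this gives $V\leq W/4$, and (b) follows
from \eqref{eq:phases}. Part (b) implies $W\leq2H$. Therefore
$P\leq(D/H)(64\Lambda+16\eta H)\leq2\Lambda+16\eta D$.
\end{proof}

\subsection{A long memory leaves thin cells}

\paragraph{Proof intuition.}
A medium arm is refuted once its weight exceeds a multiple of
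$\Lambda/\delta^2$. If most cells contained many medium selections, a memory
of weight $\ell$ would contain more than this.

Fix a null phase and let $I$ be its second half, which is a union of cells.
A cell of $I$ is \emph{flanked} if both neighboring cells lie in $I$ and each
contains a settled round. A \emph{probe} is a non-exceptional selection of a
medium arm in a flanked cell.

\begin{lemma}[The weight of the probes]\label{lem:probes}
On $G$, in every round $t\in I$, the earlier probes of this phase have total
weight at most $2^{13}\Lambda q$.
\end{lemma}

\begin{proof}
If the phase has no settled round, it has no probes. Otherwise let $t_0$ be
its first settled round, which precedes all its probes. For a medium arm $j$,
let $P_j$ be the weight at time $t_0$ of the earlier cells in which $j$ was
raised.

Let $s<t$ be the last probe of $j$, if there is one. By (F2), the probes of
$j$ have weight at most $N_{j,s}+1$ at time $t$. A settled round occurs
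within $2D$ rounds after $s$, and (F2) lets $N_K$ grow by at most one per
round. Thus $N_{K,s}\geq\ell-2D\geq\ell/2$, and $r_{K,s}\leq\delta/2$.

Suppose $N_{j,s}>0$. Arm $j$ is not refuted in round $s$. Using
\eqref{eq:weighted}, and (F2) for the planted cells, we obtain
\[
 \frac12-\frac\delta2\leq\hmu_{j,s}+r_{j,s}
 \leq\frac12-\delta+\frac{2\delta P_j}{N_{j,s}}
   +2\sqrt{\frac\Lambda{N_{j,s}}}.
\]
One of the last two terms is at least $\delta/4$, so
$N_{j,s}\leq8P_j+64\Lambda/\delta^2$. This also holds if $N_{j,s}=0$. Summing
over $j$ bounds the weight of all probes by $4160\Lambda q+8\sum_jP_j$.

If $B=1$, every $P_j$ is zero. If $B>1$, then $\beta=11\eps$. In that case
Lemma~\ref{lem:settled}(c), \eqref{eq:delta-facts}, and $q\geq1/4$ give
\[
 8\sum_jP_j\leq16\Lambda+2^{22}\eps D\leq64\Lambda q+2^9q.
\]
The claim follows in both cases.
\end{proof}

\begin{lemma}[Many cells are thin]\label{lem:thin}
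Let $\Theta_I$, $Y_I$, and $X_I$ count the thin cells, unsettled rounds, and
exceptional rounds in $I$. On $G$,
\begin{equation}\label{eq:thin}
 2D\,\Theta_I\geq\frac H8-5Y_I-\frac{4D}qX_I.
\end{equation}
\end{lemma}

\begin{proof}
Call a cell \emph{busy} if it contains more than $q/2$ probes. Let $Z$ count
the rounds of $I$ outside busy cells. Apply Lemma~\ref{lem:counting} on $I$
to the indicator of these rounds, with $a=1/2$. For all but $2Z$ rounds
$t\in I$, busy cells carry at least half the weight of the rounds of $I$
before $t$.

We claim that no settled round $t$ in the last quarter of the phase has this
property. At such a round, at least $H/4$ rounds of $I$ have elapsed, and
they are the most recent rounds of the phase. By (F1) and
Lemma~\ref{lem:settled}(a,b), their weight is at least $\ell/8$. Busy cells
would therefore carry weight at least $\ell/16$.

List in chronological order the busy cells completed before $t$. By (F1),
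each probe in one of them weighs at least as much as the average round of the
preceding busy cell. Discarding the last complete busy cell and the cell
containing $t$ loses weight at most $2D$. The probes would thus have weight
at least
\[
 \frac q{2D}\left(\frac\ell{16}-2D\right)\geq\frac{q\ell}{64D}
 \geq2^{14}\Lambda q.
\]
This contradicts Lemma~\ref{lem:probes} and proves the claim. Consequently
$H/4\leq2Z+Y_I$.

At most $2+2Y_I/D$ cells of $I$ are not flanked. At most $2X_I/q$ contain
more than $q/2$ exceptional rounds. Any other cell that is not busy is thin.
Hence
\[
 Z\leq2D+2Y_I+2DX_I/q+D\,\Theta_I.
\]
Combining the last two inequalities with $4D\leq H/8$ proves
\eqref{eq:thin}.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of \eqref{eq:main} and \eqref{eq:noforce}]
Let $\Theta$ count the thin cells in null phases. For each quiet phase, the
probability that it is null and $G$ holds is at least $1/2-2/T\geq3/8$. Sum
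\eqref{eq:thin} over the null phases and take expectations. By
\eqref{eq:delta-facts}, \eqref{eq:constants}, and \eqref{eq:unsettled},
\[
 2D\,\E\Theta\geq\frac38\cdot\frac{BH}8-\frac{5T}{2^{11}}-\frac{4D\beta T}q
 \geq\frac{3T}{256}-\frac T{256}-\frac T{256}=\frac T{256}.
\]
Let $\rho_b$ be the expected fraction of thin cells in quiet phase $b$,
conditional on that phase being null. Then
\[
 \frac1B\sum_{b=1}^B\rho_b=\frac{2D\,\E\Theta}{BH}\geq2^{-7}.
\]
Conditioning instead on phase $b$ not being null gives exactly the
modification in Lemma~\ref{lem:plant}, up to the end of the planted cell.
The phases are disjoint, so
\[
 R\geq\frac12\sum_{b=1}^B\frac{\rho_b^2\,\delta D}{16}
 \geq2^{-19}B\,\delta D
 \geq cS\min\bigl\{D,\sqrt{KD/\beta}\bigr\}.
\]
Put $x:=KS/T<1$, and recall that
$D\geq c\min\{K/(\Lambda^3\eps^2),T/S\}$. With $\beta=11\eps$, division by
$T$ yields
\[
 \eps\geq c\min\left\{\frac x{\Lambda^3\eps^2},\;1,\;
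 \frac x{(\Lambda\eps)^{3/2}},\;\sqrt{\frac x\eps}\right\}.
\]
Whichever term attains the minimum,
\[
 \eps\geq c\min\bigl\{x^{1/3}\Lambda^{-1},\;x^{2/5}\Lambda^{-3/5}\bigr\}
 \geq c\,x^{2/5}/\Lambda.
\]
This proves \eqref{eq:main}. With $S=1$ and $\beta=1/T$ we have
$\sqrt{KD/\beta}\geq D$, so only the first two terms of the four-term minimum
occur. Then $\eps\geq cx^{1/3}/\Lambda$, which proves \eqref{eq:noforce}.
\end{proof}

\subsection{A clock and a detector attain the bound}

\paragraph{Proof intuition.}
A detector finds large changes quickly, while a clock limits the time for
which a small change can go unnoticed. As long as no alarm occurs, the data
are consistent with one fixed mean vector, and UCB has small regret with
respect to that vector.

\paragraph{The policy.}
Fix integers $h\geq K$ and $\tau\geq1$. The policy $\pi_{h,\tau}$ divides
time into \emph{runs}. It records every round, and gives weight one to the
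current run and zero to earlier runs. It starts a sweep at ages
$0,h,2h,\ldots$ of each run. In the other rounds it maximizes
\begin{equation}\label{eq:index}
 U_i:=\hmu_i+\sqrt{L/N_i},
\end{equation}
with $U_i=\infty$ if $N_i=0$ and ties broken by smallest label.

To every block of $n$ consecutive selections of one arm within the run, with
average reward $\bar X$, associate the interval
\begin{equation}\label{eq:test}
 \bigl[\bar X-\sqrt{L/n},\ \bar X+\sqrt{L/n}\bigr].
\end{equation}
After each round, the policy raises an alarm if the intervals of some arm
have empty intersection. A run ends at an alarm or upon reaching length
$\tau$. By Lemma~\ref{lem:rules}, this is a $\Lambda$-forgetting policy for
every $\Lambda\geq257L$.

\begin{proposition}\label{prop:clock}
With $n_0:=T/\tau+S+1$,
\[
 \Rwc S(\pi_{h,\tau})\leq\frac{KT}h+(K+1)n_0+4\sqrt{LKTn_0}
 +8\sqrt{LhS\min\{S\tau,T\}}+2.
\]
\end{proposition}

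\begin{proof}
The complement of $G$ contributes at most $2$, so work on $G$. In a
stationary run, all intervals \eqref{eq:test} of an arm contain its mean, and
no alarm occurs. There are thus at most $S$ alarms and at most $n_0$ runs.
The sweeps and the final rounds of the runs together cost at most
$KT/h+(K+1)n_0$.

Trim each run by deleting its final round. In a trimmed run, the intervals of
each arm $i$ have a common point $\theta_i$. We may take $\theta_i\in[0,1]$,
since all their centers lie in $[0,1]$. If the trimmed run is stationary,
choose $\theta$ to be its mean vector.

\emph{Regret with respect to $\theta$.}
In a free round every arm has already been selected, and
$\theta_i\leq U_i\leq\theta_i+2\sqrt{L/N_i}$. Hence
\begin{equation}\label{eq:theta}
 \max_i\theta_i-\theta_{A_t}\leq2\sqrt{L/N_{A_t,t}}.
\end{equation}
Over a run of length $u$, these terms sum to at most $4\sqrt{LKu}$. Over all
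runs, they sum to at most $4\sqrt{LKTn_0}$.

\emph{Replacing $\theta$ by the true means.}
Split the non-stationary trimmed runs at their breakpoints. This produces at
most $2S$ stationary pieces, of total length at most $\min\{S\tau,T\}$.
Consider a piece of length $u$ with mean vector $\mu$. If $u\geq h$, every
arm $i$ is selected at least $u/(2h)$ times in it. The interval
\eqref{eq:test} for these selections contains both $\mu_i$ and $\theta_i$, so
\[
 \|\mu-\theta\|_\infty\leq2\sqrt{2Lh/u}.
\]
This is also true, trivially, if $u<h$. The additional regret in the piece is
at most $2u\|\mu-\theta\|_\infty\leq4\sqrt{2Lhu}$. Cauchy--Schwarz bounds the
sum over pieces by $8\sqrt{LhS\min\{S\tau,T\}}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Put $a:=(KS/T)^{2/5}$, $h:=\lceil K/a\rceil$, and $\tau:=\lceil K/a^2\rceil$.
Since $S=a^{5/2}T/K$, we have $n_0\leq3a^2T/K$. The five terms in
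Proposition~\ref{prop:clock} are at most $aT$, $6aT$, $7\sqrt L\,aT$,
$16\sqrt L\,aT$, and $2aT$. This completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consequences for restricted and reversible forgetting}

Proposition~\ref{prop:clock} also shows that both $T^{2/3}$ lower bounds are
tight up to logarithmic factors. Let $S=1$. With
$h=\tau=\lceil K^{1/3}T^{2/3}\rceil$, the only sweep in a run is the
initialization that \eqref{eq:index} would perform anyway, so all rounds may
be declared free. With $\tau=T$ and $h=\lceil K^{2/3}T^{1/3}\rceil$, the
policy forgets only at alarms, and its false-alarm probability is at most
$2/T$. Both choices have regret $O(\sqrt L\,K^{1/3}T^{2/3})$.

The last row of Table~\ref{tab:rates} follows from the stationary minimax
lower bound and the next result, which is proved in
Appendix~\ref{app:reversible}.

\begin{proposition}[Reversible windows]\label{prop:reversible}
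There is a deterministic policy without forced rounds that always maximizes
\eqref{eq:index} on a suffix of the history and satisfies
\[
 \Rwc S(\pi)\leq C(\ln T)^{3/2}\sqrt{KST}.
\]
For $\Lambda\geq257L$, it satisfies (F1), (F3), and (F4).
\end{proposition}

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2023)]{abbasi2023}
Y.~Abbasi-Yadkori, A.~Gy\"orgy, and N.~Lazi\'c.
A new look at dynamic regret for non-stationary stochastic bandits.
\emph{Journal of Machine Learning Research}, 2023.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 2002.

\bibitem[Auer et~al.(2019)]{auer2019}
P.~Auer, P.~Gajane, and R.~Ortner.
Adaptively tracking the best bandit arm with an unknown number of
distribution changes. In \emph{COLT}, 2019.

\bibitem[Besbes et~al.(2014)]{besbes2014}
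O.~Besbes, Y.~Gur, and A.~Zeevi.
Stochastic multi-armed-bandit problem with non-stationary rewards.
In \emph{NeurIPS}, 2014.

\bibitem[Besson et~al.(2022)]{besson2022}
L.~Besson, E.~Kaufmann, O.-A. Maillard, and J.~Seznec.
Efficient change-point detection for tackling piecewise-stationary bandits.
\emph{Journal of Machine Learning Research}, 2022.

\bibitem[Cao et~al.(2019)]{cao2019}
Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie.
Nearly optimal adaptive procedure with change detection for
piecewise-stationary bandit. In \emph{AISTATS}, 2019.

\bibitem[Cheung et~al.(2022)]{cheung2022}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu.
Hedging the drift: Learning to optimize under nonstationarity.
\emph{Management Science}, 2022.

\bibitem[Garivier and Moulines(2011)]{garivier2011}
A.~Garivier and E.~Moulines.
On upper-confidence bound policies for switching bandit problems.
In \emph{ALT}, 2011. Extended version: arXiv:0805.3415.

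\bibitem[Huang et~al.(2025)]{huang2025}
Y.-H. Huang, A.~Gerogiannis, S.~Bose, and V.~V. Veeravalli.
Detection augmented bandit procedures for piecewise stationary MABs: A
modular approach. arXiv:2501.01291, 2025.

\bibitem[Komiyama et~al.(2024)]{komiyama2024}
J.~Komiyama, E.~Fouch\'e, and J.~Honda.
Finite-time analysis of globally nonstationary multi-armed bandits.
\emph{Journal of Machine Learning Research}, 2024.

\bibitem[Li et~al.(2024)]{li2024}
K.-T. Li, P.-C. Hsieh, and Y.-C. Huang.
Diminishing exploration: A minimalist approach to piecewise stationary
multi-armed bandits. arXiv:2410.05734, 2024.

\bibitem[Liu et~al.(2018)]{liu2018}
F.~Liu, J.~Lee, and N.~Shroff.
A change-detection based framework for piecewise-stationary multi-armed
bandit problem. In \emph{AAAI}, 2018.

\bibitem[Mendelson and Tadmor(2025)]{mendelson2025}
G.~Mendelson and E.~Tadmor.
Fooling algorithms in non-stationary bandits using belief inertia.
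arXiv:2511.05620, 2025.

\bibitem[Suk and Kpotufe(2022)]{suk2022}
J.~Suk and S.~Kpotufe.
Tracking most significant arm switches in bandits. In \emph{COLT}, 2022.

\bibitem[Wei and Luo(2021)]{wei2021}
C.-Y. Wei and H.~Luo.
Non-stationary reinforcement learning without prior knowledge: An optimal
black-box approach. In \emph{COLT}, 2021.

\bibitem[Zhang(2026)]{zhang2026}
M.~Zhang.
Toward optimal switching regret for multi-armed bandits with oblivious
adversary. arXiv:2609.13547, 2026.

\bibitem[Zhou et~al.(2020)]{zhou2020}
H.~Zhou, L.~Wang, L.~R. Varshney, and E.-P. Lim.
A near-optimal change-detection based algorithm for piecewise-stationary
combinatorial semi-bandits. In \emph{AAAI}, 2020.

\end{thebibliography}

\appendix

\section{Comparison with published guarantees for detectors}
\label{app:comparison}

For one breakpoint, GLR-klUCB is tuned with an exploration rate $\alpha$ of
order $\sqrt{K\ln T/T}$ and a small false-alarm probability. Substitution in
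\eqref{eq:alpha} gives worst-case regret $\widetilde\Omega(K^{1/4}T^{3/4})$.
For fixed $K$, the same exponent applies to M-UCB and CUSUM-UCB whenever they
explore at rate $\widetilde O(T^{-1/2})$ and their thresholds keep the
false-alarm probability below $1/2$.

This does not conflict with the published analyses. For example, the
simplified guarantee of \citet{besson2022} is
$O(\sqrt{SKT\ln T}/(\Delta^{\mathrm{change}})^2)$ for well-separated
breakpoints, where $\Delta^{\mathrm{change}}$ is the smallest magnitude of a
breakpoint. It has order $\sqrt T$, up to logarithms, when that magnitude is
held fixed. At the exploration rate above, our instance has a change of size
$2\delta=\widetilde\Theta((K/T)^{1/4})$. Theorem~\ref{thm:alarm} therefore
shows that polynomial dependence on the change size cannot be removed from
such a guarantee by a sharper analysis or a different test.

\section{Reversible windows: proof}\label{app:reversible}

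\paragraph{Proof intuition.}
Shortening the window makes UCB re-examine all arms at a coarse resolution.
Restoring the long window afterwards avoids paying again to resolve the small
gaps.

\begin{proof}[Proof of Proposition~\ref{prop:reversible}]
Let $J$ be the least integer with $J\geq4$ and $4^J\geq T/(KS)$, and put
$h:=2^JK$. Then $\sqrt{KT/S}\leq h\leq2\sqrt{KT/S}$. Runs end only at alarms
of the test \eqref{eq:test}, which uses all observations of the run.

For $k=0,\ldots,J-2$, a \emph{level-$k$ replay} is an interval of $4^kK$
rounds that starts when the age of the run is a multiple of $2^kh$. It is cut
short if the run ends. Replays of the same level are disjoint. A round is
\emph{governed} by the replay of lowest level that contains it, or by the run
if there is no such replay. The window consists of all earlier rounds of the
governing interval, and the policy maximizes \eqref{eq:index} on this window.
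Condition (F1) is clear, and Lemma~\ref{lem:rules} gives (F3) and (F4).

Work on $G$, so that there are at most $S+1$ runs. Trim the runs and choose
$\theta$ as in the proof of Proposition~\ref{prop:clock}. The complement of
$G$ and the trimming cost at most $S+3$. Splitting the trimmed runs at their
breakpoints gives at most $2S+1$ pieces. In a piece with mean vector $\mu$,
\[
 g_t=\bigl(\max_i\mu_i-\max_i\theta_i\bigr)
   +\bigl(\max_i\theta_i-\theta_{A_t}\bigr)
   +\bigl(\theta_{A_t}-\mu_{A_t}\bigr).
\]

\emph{The first term.}
A piece of length $u<8h$ contributes at most $8h$. Otherwise let $k\leq J-2$
be the largest level with $2^{k+1}h\leq u$. Then $k\geq2$, and the piece
contains a complete level-$k$ replay. Every lower-level replay that meets it
starts inside it. These replays cover at most
\[
 \sum_{j<k}4^jK\left(\frac{4^kK}{2^jh}+1\right)
 \leq4^kK\left(\frac14+\frac13\right)
\]
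of its rounds. It therefore governs at least $\frac5{12}4^kK$ rounds. In one
of them, the selected arm has
$N_{A_t,t}\geq\frac5{12}4^k-1\geq4^{k-1}$. The window of that round lies
inside the piece, so
\[
 \max_i\mu_i\leq U_{A_t}\leq\max_i\theta_i+4\sqrt L\,2^{-k}.
\]
If $k<J-2$, then $u<2^{k+2}h$, and the piece contributes at most
$16\sqrt L\,h$. If $k=J-2$, it contributes at most $16\sqrt L\,Ku/h$. The
total over all pieces is at most $C\sqrt L\,(Sh+KT/h)$.

\emph{The second term.}
If the selected arm has a positive count in the window, then so does every
arm, and \eqref{eq:theta} holds. The rounds governed by one interval of
length $u$ thus contribute at most $K+4\sqrt{LKu}$. For a level-$k$ replay
this is at most $5\sqrt L\,2^kK$, and there are at most $T/(2^kh)+S+1$ such
replays. Summing over the levels and the runs gives at most
$C\sqrt L\,(JKT/h+Sh+\sqrt{KST})$.

\emph{The third term.}
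If arm $i$ is selected $n_i\geq1$ times in a piece, then
$|\theta_i-\mu_i|\leq2\sqrt{L/n_i}$. A piece of length $u$ therefore
contributes at most $2\sqrt{LKu}$, and all pieces together contribute at most
$C\sqrt{LKST}$.

Adding the three bounds and using $J\leq C\ln T$ proves the proposition.
\end{proof}

\end{document}
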